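\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{que}[thm]{Question}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Block Gaussian Product Inequalities with Real Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The block form of the Gaussian product inequality bounds $E[\prod_{j=1}^n|X_j|^{\alpha_j}]$ from below by the product of the moments of two complementary groups of coordinates. Russell and Sun proved it for even exponents and nonnegative correlations. We ask which of these assumptions is needed. First, under nonnegative correlations, we prove it for all real exponents $\alpha_j\ge 10^5n$. This follows from a positivity theorem for signed Gaussian moments, whose critical exponent we show to lie between $n-3$ and $10^5n$. Second, for $n=4$, the inequality holds for all nonnegative correlations and all groupings exactly when every exponent is at least $1$. Third, if it holds for all groupings and all large even exponents, then the correlations can be made nonnegative by changing signs of coordinates. Finally, for arbitrary correlations, we obtain $E[X_1^2X_2^{2m_2}X_3^{2m_3}]>\frac12E[X_1^2]E[X_2^{2m_2}X_3^{2m_3}]$, where $\frac12$ is the best constant valid for all $m_2,m_3\in\mathbb{N}$.
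\end{abstract}

\section{Introduction}

Wick's formula writes every polynomial moment of a centered Gaussian random vector as a sum of products of covariances. If the covariances are nonnegative, moment inequalities can be read off term by term. No such formula is available for non-integer powers. This paper studies how much of the resulting positivity remains.

The Gaussian product inequality (GPI) states that for any centered Gaussian random vector $(X_1,\dots,X_n)$ and any $\alpha_1,\dots,\alpha_n>0$,
\begin{equation}\label{GPI}
E\left[\prod_{j=1}^n|X_j|^{\alpha_j}\right]\ge\prod_{j=1}^nE[|X_j|^{\alpha_j}].
\end{equation}
Special cases were obtained in \cite{Fr,LHS,RS,RS2,HMP}, among other works, and Ouimet and Greaves \cite{OG} recently proved it in full. Write $[n]=\{1,\dots,n\}$. We consider the stronger \emph{block inequality}
\begin{equation}\label{block}
E\left[\prod_{j=1}^n|X_j|^{\alpha_j}\right]\ge E\left[\prod_{j\in I}|X_j|^{\alpha_j}\right]E\left[\prod_{j\notin I}|X_j|^{\alpha_j}\right],\qquad \forall I\subset[n].
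\end{equation}

Wei \cite{We} proved (\ref{block}) for exponents in $(-1,0)$. For positive exponents it can fail, already when $n=3$ and all exponents equal $2$ (see Edelmann et al. \cite{ERR}). It holds if $(|X_1|,\dots,|X_n|)$ is multivariate totally positive of order two, which is a sign condition on the inverse covariance matrix (see \cite{KR,ERR}). In \cite[Lemma 2.3]{RS}, Russell and Sun proved (\ref{block}) when the exponents are even integers and the correlations are nonnegative. Related results were given by Genest and Ouimet \cite{GO} and, for gamma distributions, in \cite{ERR}. For $n=3$ and nonnegative correlations, Zhao \cite{Zh} recently treated real exponents and located the threshold at the exponent $1$. We know of no corresponding result for $n\ge4$. This leads to the following question about the lemma of Russell and Sun.

\begin{que}\label{Q}
(a) Under nonnegative correlations, does (\ref{block}) hold in every dimension for all sufficiently large real exponents?

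\noindent (b) Call a covariance matrix \emph{balanced} if replacing some $X_j$ by $-X_j$ makes all its entries nonnegative. Can (\ref{block}) hold for all even exponents when the covariance matrix is not balanced?
\end{que}

In Section 3, we answer (a) affirmatively: exponents $\alpha_j\ge10^5n$ suffice (see Theorem \ref{main} below). The key step is that, under nonnegative correlations and for exponents of this size, the signed moments
\begin{equation}\label{MA}
M_A(\beta;\Sigma):=E\left[\prod_{k\in A}\sgn(X_k)\prod_{k=1}^n|X_k|^{\beta_k}\right],\qquad A\subset[n],\quad X\sim N(0,\Sigma),
\end{equation}
are nonnegative (see Theorem \ref{pos}). This positivity can fail as soon as one exponent is less than $n-3$ (see Proposition \ref{low}). Hence its critical exponent has exact order $n$.

In Section 4, we show that the exact threshold for (\ref{block}) under nonnegative correlations is $1$ when $n=4$ (see Theorem \ref{four}). For $n\ge5$ we do not determine this threshold; our results place it between $1$ and $10^5n$. In Section 5, we answer (b) negatively in every dimension (see Theorem \ref{nec}). In Section 6, we return to the exponents $(2,2m_2,2m_3)$ of \cite{RS} and show that, for arbitrary correlations, $X_1^2$ can be split off at the cost of the optimal factor $\frac12$ (see Theorem \ref{half}). We begin with the lemmas needed for Section 3.

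\section{Preliminary results}

All Gaussian random variables below are real, centered and of positive variance. We write $\Sigma=(\rho_{kl})$ for a correlation matrix, which may be singular, and $\mathcal D_n$ for the set of $n\times n$ correlation matrices with nonnegative entries. Put $\one=(1,\dots,1)^T$.

Let $\mathcal E$ be the set of two-element subsets of $[n]$, called edges, and fix $A\subset[n]$. For $\sigma\in\{-1,1\}^n$, put $\sigma_A=\prod_{k\in A}\sigma_k$, and put $\sigma_\eta=\sigma_k\sigma_l$ if $\eta=\{k,l\}$. Define the Ising sum
$$
S_A(K)=\sum_{\sigma}\sigma_A\exp\Big(\sum_{\eta\in\mathcal E}K_\eta(\sigma_\eta-1)\Big),\qquad K\in\mathbb C^{\mathcal E}.
$$
A graph on $[n]$ is \emph{$A$-even} if each of its components contains an even number of points of $A$. For $w\in[0,\infty)^{\mathcal E}$, include each edge $\eta$ independently with probability $1-e^{-w_\eta}$, and let $p_A(w)$ be the probability that the resulting graph is $A$-even. Adding edges preserves this property, so $p_A$ is nondecreasing.

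Let $\Omega$ be the set of sequences $\omega=(\eta_1,t_1,\dots,\eta_q,t_q)$, $0\le q\le n-1$, such that $0<t_1<\dots<t_q<1$ and the distinct edges $\eta_1,\dots,\eta_q$ form an $A$-even forest on $[n]$. We use counting measure for the edges and Lebesgue measure for the times. For $\eta\in\mathcal E$, let $\theta_\eta(\omega)$ be the least $t_j$ such that $\eta_1,\dots,\eta_j$ connect the endpoints of $\eta$, and let $\theta_\eta(\omega)=1$ if there is no such $j$. Define
$$
g_w(\omega)=w_{\eta_1}\cdots w_{\eta_q}\exp\Big(-\sum_{\eta\in\mathcal E}w_\eta\theta_\eta(\omega)\Big),\qquad w\in\mathbb C^{\mathcal E}.
$$
The first lemma is the Fortuin--Kasteleyn representation \cite{FK}, written as a forest integral in the spirit of \cite{BK}.

\begin{lem}\label{forest}
For $w\in[0,\infty)^{\mathcal E}$ and $K\in\mathbb C^{\mathcal E}$,
$$
p_A(w)=\int_\Omega g_w(\omega)\,d\omega,\qquad S_A(K)=\int_\Omega2^{n-q}g_{2K}(\omega)\,d\omega.
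$$
\end{lem}

\pf Let the edges appear at independent exponential times with rates $w_\eta$. Up to time $1$, record each edge that joins two different components, together with its time of appearance. The record is a Markov jump process whose total jump rate at time $t$ is $\sum_\eta w_\eta1_{\{t<\theta_\eta\}}$. Hence it has density $g_w$, which gives the first formula.

For real $K\ge0$, insert
$$
e^{K_\eta(\sigma_\eta-1)}=e^{-2K_\eta}+(1-e^{-2K_\eta})1_{\{\sigma_\eta=1\}}
$$
into $S_A(K)$ and expand. Consider the sum of $\sigma_A$ over those $\sigma$ that are constant on the components of a given graph with $n-q$ components. It equals $2^{n-q}$ if the graph is $A$-even, and $0$ otherwise. This proves the second formula for $K\ge0$. Both sides are entire in $K$, so it holds for all $K$.\epf

The next bound has two features that we will need. It retains the factor $p_A(w)$, which may be arbitrarily small, and it loses only an exponential factor in $n$.

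\begin{lem}\label{cplx}
If $|K_\eta|\le w_\eta$ for all $\eta\in\mathcal E$, then
$$
|S_A(K)|\le(4e^2)^n\,p_A(w)\,\max_\sigma\Big|\exp\Big(\sum_\eta K_\eta(\sigma_\eta-1)\Big)\Big|.
$$
\end{lem}

\pf For a partition $\mathcal P$ of $[n]$ with $|\mathcal P|$ blocks, let $w(\mathcal P)$ be the total weight of the edges joining different blocks. Choose $\mathcal P$ to maximize $|\mathcal P|-w(\mathcal P)$, a quantity familiar from spanning tree packing \cite{NW}. Comparison with the one-block partition gives $w(\mathcal P)\le n$. Let $\mathcal E'$ be the set of edges joining different blocks of $\mathcal P$, and let $\mathcal E''=\mathcal E\setminus\mathcal E'$.

Run the process in the proof of Lemma \ref{forest} on $\mathcal E''$ only. Its partition $\mathcal P'$ into components refines $\mathcal P$. By maximality, its jump rate is
$$
w(\mathcal P')-w(\mathcal P)\ge|\mathcal P'|-|\mathcal P|.
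$$
So the time needed to reach $\mathcal P$ is stochastically at most a sum of independent exponential variables with rates $1,\dots,n-|\mathcal P|$. This sum has the law of the maximum of $n-|\mathcal P|$ independent standard exponential variables. Thus $\mathcal P$ is reached by time $1$ with probability at least $(1-e^{-1})^n\ge2^{-n}$.

Let $\mathcal F$ be the family of sets $F\subset\mathcal E'$ such that $F\cup\mathcal E''$ is $A$-even. By independence,
\begin{equation}\label{perc}
p_A(w)\ge2^{-n}e^{-w(\mathcal P)}\sum_{F\in\mathcal F}\prod_{\eta\in F}(e^{w_\eta}-1).
\end{equation}
On the other hand,
$$
\sum_\sigma\sigma_Ae^{\sum_\eta K_\eta\sigma_\eta}
=\sum_{F\subset\mathcal E'}\sum_\sigma\sigma_A\,e^{\sum_{\eta\in\mathcal E''}K_\eta\sigma_\eta}\prod_{\eta\in F}(e^{K_\eta\sigma_\eta}-1).
$$
If $F\notin\mathcal F$, the inner sum vanishes: flip all signs in a component of $F\cup\mathcal E''$ that contains an odd number of points of $A$. Put $\Lambda=\max_\sigma|e^{\sum_\eta K_\eta\sigma_\eta}|$. For $F\in\mathcal F$, the inner sum has modulus at most
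$$
2^n\Lambda e^{w(\mathcal P)}\prod_{\eta\in F}(e^{w_\eta}-1).
$$
By (\ref{perc}), the whole sum has modulus at most $4^ne^{2n}\Lambda\,p_A(w)$. Multiplying by $|e^{-\sum_\eta K_\eta}|$ gives the result.\epf

We will use the following form of the Brascamp--Lieb inequality \cite{BL}. Let $\mu$ be a probability measure on a cube with density proportional to $e^{-R}$, where $R$ is smooth and $\nabla^2R\succeq\operatorname{diag}(\lambda_1,\dots,\lambda_n)\succ0$. Then, for smooth $h$,
\begin{equation}\label{BL}
\operatorname{Var}_\mu(h)\le\sum_k\lambda_k^{-1}E_\mu[(\partial_kh)^2].
\end{equation}

\begin{lem}\label{saddle}
Let $J$ be a positive semidefinite $n\times n$ matrix with nonnegative entries and row sums $b_k\ge10^5n$. Let $d_1,\dots,d_n\ge0$ and let $\tau$ be a symmetric matrix with nonnegative entries such that
$$
\sum_kd_k+\sum_{k,l}\tau_{kl}\le34n.
$$
Put $Q=[-\frac14,\frac14]^n$, $\Delta=\prod_kb_k^{-1/2}$ and
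\begin{equation}\label{f}
f(z)=\frac12z^T(J-\tau)z-\sum_k(b_k-d_k)\log z_k,\qquad \re z_k>0.
\end{equation}
Then
$$
\re\int_Qe^{f(\one+iy)-f(\one)}\,dy\ge e^{-2n}\Delta.
$$
\end{lem}

\pf Put $a_k=b_k-d_k$, $B=\operatorname{diag}(b_1,\dots,b_n)$, $\|x\|_B^2=x^TBx$ and $U=[0.9,1.1]^n$. Since $x^T(B-J)x=\sum_{k<l}J_{kl}(x_k-x_l)^2$, we have $0\preceq J\preceq B$. Also, $-10^{-3}B\preceq\tau\preceq10^{-3}B$ and $d_k\le10^{-3}b_k$. For $z\in U+iQ$ we have $0.7\le\re(z_k^{-2})\le1.3$. Hence
\begin{equation}\label{hess}
\tfrac12B\preceq\re\nabla^2f(z)=J-\tau+\operatorname{diag}\big(a_k\re(z_k^{-2})\big)\preceq3B,\qquad z\in U+iQ.
\end{equation}

\noindent{\it Step 1.}\ \ We locate a real critical point. Since $\partial_kf(\one)=d_k-\sum_l\tau_{kl}$,
$$
G^2:=\sum_k\frac{(\partial_kf(\one))^2}{b_k}\le\frac{(34n)^2}{10^5n}<\frac n{80}.
$$
Let $s$ minimize $f$ on $U$. By (\ref{hess}),
$$
0\ge f(s)-f(\one)\ge-G\|s-\one\|_B+\tfrac14\|s-\one\|_B^2\ge-G^2.
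$$
So $\|s-\one\|_B\le4G$ and $|s_k-1|\le4G/\sqrt{b_k}<0.1$. Thus $s$ is interior to $U$ and $\nabla f(s)=0$. If each $u_k$ lies between $1$ and $s_k$, then $\|u-\one\|_B\le4G$, and (\ref{hess}) gives
\begin{equation}\label{fu}
|f(u)-f(\one)|\le28G^2\le n.
\end{equation}
For such $u$, put $R(u,y)=f(u)-\re f(u+iy)$. This function is even in $y$, vanishes at $y=0$, and has Hessian $\re\nabla^2f(u+iy)$ in $y$. Therefore
\begin{equation}\label{R}
\tfrac14\|y\|_B^2\le R(u,y)\le\tfrac32\|y\|_B^2,\qquad y\in Q.
\end{equation}

\noindent{\it Step 2.}\ \ By Cauchy's theorem, we may replace the segment from $1-\frac i4$ to $1+\frac i4$ in the $k$th variable by the polygon through
$$
1-\tfrac i4,\qquad s_k-\tfrac i4,\qquad s_k+\tfrac i4,\qquad1+\tfrac i4.
$$
On the product of these polygons, (\ref{fu}) and (\ref{R}) give
$$
|e^{f(z)-f(\one)}|\le e^n\prod_ke^{-b_k(\operatorname{Im}z_k)^2/4}.
$$
The integral of the $k$th factor over the two horizontal sides is at most $e^{-b_k/64}\le e^{-100n}b_k^{-1/2}$. Over the whole polygon it is at most $4b_k^{-1/2}$. Hence the part of the contour outside $s+iQ$ contributes, in modulus, at most
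\begin{equation}\label{side}
n(4e)^ne^{-100n}\Delta\le\tfrac1{10}e^{-n}\Delta.
\end{equation}

\noindent{\it Step 3.}\ \ Since $\nabla f(s)=0$, the phase on $s+iQ$ is
$$
\Theta(y):=\operatorname{Im}f(s+iy)=\sum_ka_k\left(\frac{y_k}{s_k}-\arctan\frac{y_k}{s_k}\right).
$$
It is odd, and $(\partial_k\Theta)^2\le b_k^2y_k^4/s_k^6\le2b_k^2y_k^4$. Let $\mu$ be the probability measure on $Q$ with density proportional to $e^{-R(s,y)}$. It is even, and (\ref{BL}) holds with $\lambda_k=b_k/2$. Applying (\ref{BL}) to $y_k$, $y_k^2$ and $\Theta$ in turn, we get
$$
E_\mu[y_k^2]\le\frac2{b_k},\qquad E_\mu[y_k^4]\le\frac{20}{b_k^2},\qquad E_\mu[\Theta^2]\le\sum_k\frac{80}{b_k}\le1.
$$
Thus $E_\mu[\cos\Theta]\ge\frac12$. By (\ref{R}) and $\int_{-1}^1e^{-3x^2/2}dx\ge1$, we have $\int_Qe^{-R(s,y)}dy\ge\Delta$. Together with (\ref{fu}), this yields
$$
\re\int_Qe^{f(s+iy)-f(\one)}\,dy\ge\tfrac12e^{-n}\Delta.
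$$
Subtracting (\ref{side}) leaves at least $\frac25e^{-n}\Delta\ge e^{-2n}\Delta$.\epf

Finally, we record the standard Gaussian interpolation formula. Denote the $k$th unit vector by $\delta_k$.

\begin{lem}\label{interp}
Let $\alpha_1,\dots,\alpha_n>1$, let $\Sigma^0,\Sigma^1$ be correlation matrices, and put $\Sigma^t=(1-t)\Sigma^0+t\Sigma^1$. Then
$$
M_\emptyset(\alpha;\Sigma^1)-M_\emptyset(\alpha;\Sigma^0)
=\sum_{k<l}(\rho^1_{kl}-\rho^0_{kl})\alpha_k\alpha_l\int_0^1M_{\{k,l\}}(\alpha-\delta_k-\delta_l;\Sigma^t)\,dt.
$$
\end{lem}

\pf For nonsingular $\Sigma$ and $k\ne l$, the Gaussian density satisfies Plackett's identity $\partial\varphi_\Sigma/\partial\rho_{kl}=\partial^2\varphi_\Sigma/\partial x_k\partial x_l$ (see \cite{Pl}). Integrating by parts gives the formula. The singular case follows by continuity.\epf

\section{Signed moments and proof of the block inequality for large exponents}

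The following theorem is an analogue of the first Griffiths inequality \cite{Gr}. Its sign assumption concerns the covariance matrix, whereas the couplings in the Gaussian density are the entries of $-\Sigma^{-1}$, which may have either sign.

\begin{thm}\label{pos}
Let $\Sigma\in\mathcal D_n$, $A\subset[n]$, and let $\beta_1,\dots,\beta_n\ge10^5n-1$ be real numbers. Then
$$
M_A(\beta;\Sigma)\ge0.
$$
The inequality is strict if and only if the graph with edge set $\{\{k,l\}\in\mathcal E:\rho_{kl}>0\}$ is $A$-even.
\end{thm}

\pf {\it Step 1.}\ \ Put $b_k=\beta_k+1$. On $(0,\infty)^n$ we have $c^T\Sigma c\ge|c|^2$, so the function $\frac12c^T\Sigma c-\sum_kb_k\log c_k$ attains its minimum at some point $c$. (This function also appears in \cite{OG}.) Define $J_{kl}=\rho_{kl}c_kc_l$. Then $J$ is positive semidefinite with nonnegative entries, and the critical point equations say that its row sums are $b_k$. We also write $J$ for the family of its off-diagonal entries. Put $p=p_A(J)$, and let $Q,\Delta$ be as in Lemma \ref{saddle}.

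Write $z_k=1+iy_k$. Laplace inversion gives
$$
x_+^{\beta_k}=\frac{\Gamma(b_k)}{2\pi c_k^{\beta_k}}\int_{\mathbb R}e^{c_kz_kx}z_k^{-b_k}\,dy_k,\qquad x\in\mathbb R.
$$
Insert this into $M_A=\sum_\sigma\sigma_AE[\prod_k(\sigma_kX_k)_+^{\beta_k}]$. All integrals converge absolutely, and
$$
E\Big[e^{\sum_kc_kz_k\sigma_kX_k}\Big]=\exp\Big(\frac12\sum_{k,l}J_{kl}\sigma_k\sigma_lz_kz_l\Big).
$$
Hence $M_A(\beta;\Sigma)$ is a positive multiple of $\int_{\mathbb R^n}\Phi(y)\,dy$, where
$$
\Phi(y)=e^{(z^TJz-\one^TJ\one)/2}\,S_A(K(z))\prod_kz_k^{-b_k},\qquad K_{\{k,l\}}(z)=J_{kl}z_kz_l.
$$
Note that $|z_k|^{n-b_k}\le(1+y_k^2)^{-b_k/4}$ and $(1+y_k^2)^{b_k/8}\ge1+b_ky_k^2/8$. Since $(17/16)^{-b_k/8}\le e^{-500n}$, we have
\begin{equation}\label{oned}
\int_{\mathbb R}|z_k|^{n-b_k}dy_k\le\frac9{\sqrt{b_k}},\qquad
\int_{|y_k|>1/4}|z_k|^{n-b_k}dy_k\le\frac{9e^{-500n}}{\sqrt{b_k}}.
\end{equation}

\noindent{\it Step 2.}\ \ We estimate the integral outside $Q$. For every $\sigma$,
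$$
\re\sum_{k,l}J_{kl}\sigma_k\sigma_lz_kz_l=\sigma^TJ\sigma-\sum_{k,l}J_{kl}(\sigma_ky_k)(\sigma_ly_l)\le\one^TJ\one.
$$
Let $w_\eta=|K_\eta(z)|$. Since $w_\eta\ge J_\eta$ and every degree in a forest is at most $n$, we have $g_w\le g_J\prod_k|z_k|^n$. Lemmas \ref{forest} and \ref{cplx} now give
$$
|\Phi(y)|\le(4e^2)^n\,p\prod_k|z_k|^{n-b_k}.
$$
By (\ref{oned}),
\begin{equation}\label{tail}
\int_{\mathbb R^n\setminus Q}|\Phi(y)|\,dy\le n(36e^2)^ne^{-500n}p\Delta\le e^{-4n}p\Delta.
\end{equation}

\noindent{\it Step 3.}\ \ For $\omega\in\Omega$, let $d_k$ be the degree of $k$ in the forest of $\omega$. Put
$$
\tau_{kk}=0,\qquad\tau_{kl}=2J_{kl}\theta_{\{k,l\}}(\omega)\quad(k\ne l),\qquad T(\omega)=\sum_\eta J_\eta\theta_\eta(\omega),
$$
and let $f_\omega$ be the corresponding function (\ref{f}). By Lemma \ref{forest},
$$
\Phi(y)=\int_\Omega e^{f_\omega(z)-f_\omega(\one)}\,m(d\omega),\qquad
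m(d\omega):=2^{n-q}g_{2J}\,d\omega=2^ne^{-T}g_J\,d\omega.
$$
We have $m(\Omega)\ge p_A(2J)\ge p$ and $m(T>8n)\le2^ne^{-8n}p\le p/2$. If $T(\omega)\le8n$, then
$$
\sum_kd_k+\sum_{k,l}\tau_{kl}\le2n+4T\le34n,
$$
and Lemma \ref{saddle} applies. Thus
\begin{equation}\label{good}
\re\int_{\{T\le8n\}}\int_Qe^{f_\omega(z)-f_\omega(\one)}\,dy\,m(d\omega)\ge\tfrac12e^{-2n}p\Delta.
\end{equation}
For the remaining $\omega$, we use that $\re(z_kz_l)\ge15/16$ on $Q$ and that $\re(z^TJz)\le\one^TJ\one$. These imply
$$
|e^{f_\omega(z)-f_\omega(\one)}|\le e^{T/8}\prod_k|z_k|^{n-b_k},\qquad y\in Q.
$$
By (\ref{oned}),
\begin{equation}\label{bad}
\int_{\{T>8n\}}\int_Q|e^{f_\omega(z)-f_\omega(\one)}|\,dy\,m(d\omega)\le18^ne^{-7n}p\Delta\le e^{-4n}p\Delta.
\end{equation}

Combining (\ref{tail})--(\ref{bad}), we obtain
$$
\re\int_{\mathbb R^n}\Phi(y)\,dy\ge\left(\tfrac12e^{-2n}-2e^{-4n}\right)p\Delta.
$$
The factor in parentheses is positive, so $M_A\ge0$. If the graph in the statement is $A$-even, then $p>0$ and hence $M_A>0$. Otherwise some component of this graph contains an odd number of points of $A$. Changing the signs of the $X_k$ in that component preserves the law of $X$, so $M_A=0$.\epf

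\begin{thm}\label{main}
Let $\alpha_1,\dots,\alpha_n\ge10^5n$ be real numbers.

\noindent (i) If $\Sigma^0,\Sigma^1\in\mathcal D_n$, $\Sigma^0\le\Sigma^1$ entrywise and $\Sigma^0\ne\Sigma^1$, then
$$
M_\emptyset(\alpha;\Sigma^0)<M_\emptyset(\alpha;\Sigma^1).
$$

\noindent (ii) Inequality (\ref{block}) holds for every centered Gaussian random vector with a balanced covariance matrix. For a given $I$, equality holds exactly when $(X_j)_{j\in I}$ and $(X_j)_{j\notin I}$ are independent.
\end{thm}

\pf By Theorem \ref{pos}, every term in Lemma \ref{interp} is nonnegative. If $\rho^1_{kl}>\rho^0_{kl}$, then $\rho^t_{kl}>0$ for $t>0$, so the corresponding term is positive. This proves (i). For (ii), rescale and change signs so that the covariance matrix $\Sigma^1$ lies in $\mathcal D_n$. Obtain $\Sigma^0$ from $\Sigma^1$ by setting the entries between $I$ and its complement to zero, and apply (i).\epf

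We next show that the order $n$ in Theorem \ref{pos} cannot be improved.

\begin{pro}\label{low}
Let $\beta_1,\dots,\beta_n\ge0$ with $\min_k\beta_k<n-3$. Then $M_A(\beta;\Sigma)<0$ for some $A\subset[n]$ and $\Sigma\in\mathcal D_n$.
\end{pro}

\pf Assume that $\beta_1<n-3$ and put $d=\lfloor\beta_1\rfloor+3\le n-1$. Let $A$ consist of $2,\dots,d+1$, together with $1$ if $d$ is odd. Let $\rho_{1l}=t_l$ for $2\le l\le d+1$, and let all other correlations vanish. Near $t=0$, $M_A$ is smooth and odd in each $t_l$. Hence
$$
M_A=t_2\cdots t_{d+1}(\kappa+o(1)),\qquad\kappa=\partial_{t_2}\cdots\partial_{t_{d+1}}M_A\big|_{t=0}.
$$
Let $\varphi$ be the standard Gaussian density. By Plackett's identity, $\kappa$ is a positive multiple of
$$
2(-1)^d\int_0^\infty x^{\beta_1}\varphi^{(d)}(x)\,dx=\frac{2^{(d-\beta_1)/2}\,\Gamma(\beta_1+1)}{\Gamma\big(1+\frac{\beta_1-d}2\big)}.
$$
For $\beta_1>d$ this identity follows from integration by parts and the duplication formula, and it extends analytically to $\beta_1>-1$. In our case $1+\frac{\beta_1-d}2\in[-\frac12,0)$, so $\kappa<0$. It remains to take the $t_l$ small and positive.\epf

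\begin{rem}
For $n\ge3$, let $\beta^*_n$ be the infimum of those $r\ge0$ such that $M_A(\beta;\Sigma)\ge0$ for all $A\subset[n]$, $\Sigma\in\mathcal D_n$ and $\beta\in[r,\infty)^n$. We have shown that
$$
n-3\le\beta_n^*<10^5n.
$$
The constant $10^5$ has not been optimized. This parallels the theorem of FitzGerald and Horn \cite{FH}: the entrywise power with exponent $t>0$ preserves positive semidefiniteness on $\mathcal D_n$ exactly when $t$ is an integer or $t\ge n-2$. The sets $A$ in Proposition \ref{low} have at least four elements, so it gives no lower bound for the threshold in Theorem \ref{main}.
\end{rem}

\section{Exact range of exponents in dimension four}

For a function $h$ on $\{-1,1\}^m$, write $h_0$ for its value at $\one$. Write $h_i$ and $h_{ij}$ for its values at the points whose negative coordinates are exactly $i$, and exactly $i,j$, respectively.

\begin{lem}\label{spins}
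Let $\sigma$ be uniform on $\{-1,1\}^4$ and let $\psi,\chi$ be odd, coordinatewise nondecreasing functions of $\sigma$. Let $w=F(L)\widetilde F(\widetilde L)$, where $F,\widetilde F:\mathbb R\to[0,\infty)$ are even and convex, and $L,\widetilde L$ are linear forms in $\sigma$ with nonnegative coefficients. Then $E[\psi\chi w]\ge0$.
\end{lem}

\pf Call a function on a cube \emph{simple} if it is odd, nondecreasing, not identically zero, and takes values in $\{-1,0,1\}$. Since $\psi=\int_0^\infty\sgn(\psi)1_{\{|\psi|>t\}}dt$, every odd nondecreasing function is a nonnegative combination of simple ones. A simple function $\psi$ has $\psi_0=1$, and $\psi_i=-1$ forces $\psi=\sigma_i$.

\noindent{\it Step 1.}\ \ On $\{-1,1\}^3$, let $h$ be a nonnegative even convex function of a linear form with nonnegative coefficients. We claim that $E[\psi\chi h]\ge0$ for all odd nondecreasing $\psi,\chi$, which we may take to be simple. If $\psi=\sigma_i$ and $\chi=\sigma_j$ with $i\ne j$, then $E[\psi\chi h]$ is a positive multiple of a sum of mixed second differences of $h$. These are nonnegative by convexity. Otherwise, at most one term of
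$$
4E[\psi\chi h]=h_0+\sum_{i=1}^3\psi_i\chi_ih_i
$$
is negative, and $h_i\le h_0$. The claim follows.

\noindent{\it Step 2.}\ \ We prove the lemma when $\chi=\sigma_t$ is a coordinate. Write each function on $\{-1,1\}^4$ as $h=\bar h+\sigma_th'$, where $\bar h$ and $h'$ depend on the other three coordinates. With $u=F(L)$ and $v=\widetilde F(\widetilde L)$,
$$
E[\sigma_t\psi w]=E[\psi'\bar w]+E[\bar\psi u'\bar v]+E[\bar\psi v'\bar u].
$$
Here $\psi',\bar w\ge0$. The functions $\bar\psi,u',v'$ are odd and nondecreasing, the last two by convexity. The functions $\bar u,\bar v$ are of the type considered in Step 1. So all three terms are nonnegative.

Now let $S\subset[4]\setminus\{t\}$. Take for $\psi$ the simple function that does not depend on $\sigma_t$ and satisfies $\psi_0=1$ and $\psi_i=1_S(i)$ for $i\ne t$. We obtain
\begin{equation}\label{star}
w_0-w_t+\sum_{i\in S}(w_i-w_{ti})\ge0.
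\end{equation}

\noindent{\it Step 3.}\ \ It remains to consider simple $\psi,\chi$, neither of which is a coordinate. Then $\psi_i,\chi_i\ge0$ for all $i$. Let $\mathcal N$ be the family of pairs $\{i,j\}$ with $\psi_{ij}=1$ and $\chi_{ij}=-1$. By oddness,
$$
8E[\psi\chi w]\ge w_0+\sum_{i=1}^4\psi_i\chi_iw_i-\sum_{\{i,j\}\in\mathcal N}w_{ij}.
$$
The family $\mathcal N$ contains no two complementary pairs, so it is a star or a triangle. Interchanging $\psi$ and $\chi$ replaces each pair by its complement, which turns a triangle into a star. Hence we may assume that $\mathcal N=\{\{t,i\}:i\in S\}$.

If $|S|\le1$, we are done because $w\le w_0$. Let $|S|\ge2$ and $i\in S$. Then $\psi_i\ge\psi_{ti}=1$. Choose $j\in S\setminus\{i\}$, and let $\{i,k\}$ be the complement of $\{t,j\}$. Then $\chi_i\ge\chi_{ik}=-\chi_{tj}=1$. Thus $\psi_i\chi_i=1$ for all $i\in S$, and (\ref{star}) finishes the proof.\epf

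\begin{thm}\label{four}
Let $\alpha_1,\dots,\alpha_4>0$. Inequality (\ref{block}) holds for every centered Gaussian random vector $(X_1,\dots,X_4)$ with nonnegative correlations if and only if $\min_j\alpha_j\ge1$.
\end{thm}

\pf For sufficiency we may assume, by continuity, that all $\alpha_j>1$. Every $\Sigma\in\mathcal D_4$ equals $CC^T$ for some $4\times4$ matrix $C$ with nonnegative entries (see \cite{MM,GW}). So $X=CZ$ in law, with $Z$ standard Gaussian in $\mathbb R^4$. Given $|Z_1|,\dots,|Z_4|$, each $X_k$ is a linear form with nonnegative coefficients in the signs of $Z_1,\dots,Z_4$. The function $\sgn(x)|x|^{\alpha_k-1}$ is odd and nondecreasing, and $|x|^{\alpha_k}$ is convex. Hence Lemma \ref{spins} gives
$$
M_{\{k,l\}}(\alpha-\delta_k-\delta_l;\Sigma)\ge0,\qquad k\ne l,\quad\Sigma\in\mathcal D_4.
$$
Now (\ref{block}) follows from Lemma \ref{interp}, as in the proof of Theorem \ref{main}.

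Failure below the exponent $1$ already occurs for three variables, as shown in \cite{Zh}. We include an argument for completeness; it applies in every dimension $n\ge3$. Suppose that $b:=\alpha_2<1$. Let $U,V$ be independent standard Gaussian random variables. Take $(X_1,X_2,X_3)=(U,V+\varepsilon U,V)$ with $\varepsilon>0$, let the remaining coordinates be independent of these, and take $I=\{1\}$.

Put $w(x)=|x|^{\alpha_3}\varphi(x)$ and $h(t)=\int_{\mathbb R}|x+t|^bw(x)\,dx$. The function $h$ is even, and for $t>0$,
$$
\frac{h'(t)}t=-\int_0^\infty\frac{|x+t|^b-|x-t|^b}{t}\,w'(x)\,dx.
$$
The fraction lies in $[0,2x^{b-1}]$ and tends to $2bx^{b-1}$ as $t\downarrow0$. Since $w'>0$ near $0$, the function $h'(t)/t$ is bounded above, and Fatou's lemma gives
$$
\limsup_{t\downarrow0}\frac{h'(t)}t\le-2b\int_0^\infty x^{b-1}w'(x)\,dx=-2b(1-b)\int_0^\infty x^{b-2}w(x)\,dx\in[-\infty,0).
$$
The left side of (\ref{block}) minus the right side is a positive multiple of
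$$
\operatorname{Cov}\big(|U|^{\alpha_1},h(\varepsilon|U|)\big)
=\varepsilon^2\int_0^\infty\frac{h'(\varepsilon s)}{\varepsilon s}\,s\operatorname{Cov}\big(|U|^{\alpha_1},1_{\{|U|>s\}}\big)\,ds.
$$
The last covariance is positive and decays rapidly in $s$. By Fatou's lemma again, the integral is negative for small $\varepsilon$.\epf

\section{Necessity of the sign condition}

We now turn to part (b) of Question \ref{Q}. Without balance, (\ref{block}) fails even if its right side is multiplied by a positive constant depending on the covariance matrix.

\begin{thm}\label{nec}
Let $(X_1,\dots,X_n)$ be a centered Gaussian random vector whose covariance matrix is not balanced. Then there is $I\subset[n]$ such that, for every $r\in\mathbb N$,
$$
\inf\frac{E\big[\prod_{j=1}^nX_j^{2m_j}\big]}{E\big[\prod_{j\in I}X_j^{2m_j}\big]E\big[\prod_{j\notin I}X_j^{2m_j}\big]}=0,
$$
where the infimum is over all integers $m_1,\dots,m_n\ge r$.
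\end{thm}

\pf We may write $X_j=\langle v_j,Z\rangle$, with unit vectors $v_j\in\mathbb R^n$ and $Z$ standard Gaussian.

\noindent{\it Step 1.}\ \ By Harary's criterion \cite{Ha}, the graph of nonzero correlations has a cycle along which the product of the correlations is negative. A shortest such cycle has no chord, since a chord would produce two shorter cycles, one of them negative. After relabeling and changing signs, the cycle is $1,\dots,p,n$, where $2\le p<n$ and
$$
\rho_{k,k+1}>0\quad(1\le k<p),\qquad\rho_{1n}>0>\rho_{pn}.
$$
All other correlations between vertices of the cycle vanish.

Put $\lambda_1=-\rho_{pn}$, $\lambda_p=\rho_{1n}$ and $\lambda_k=1$ for $1<k<p$. Let $u=\sum_{k\le p}\lambda_kv_k$. Then $\langle v_n,u\rangle=0$, and $x_k:=\langle v_k,u\rangle>0$ for $k\le p$. Define
$$
I=\{j:\langle v_j,u\rangle=0\},\qquad\Psi(z)=\sum_{k\le p}\lambda_kx_k\log|\langle v_k,z\rangle|-\tfrac12|z|^2.
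$$
We claim that $\Psi$ attains its maximum exactly at $\pm u$. Given $z$ with $\Psi(z)>-\infty$, put $\sigma_k=\sgn\langle v_k,z\rangle$ and $u_\sigma=\sum_{k\le p}\sigma_k\lambda_kv_k$. Using $\log t\le t-1$ and $\sum_k\lambda_kx_k=|u|^2$, we get
$$
\Psi(z)-\Psi(u)\le\langle u_\sigma,z\rangle-\tfrac12|z|^2-\tfrac12|u|^2=-\tfrac12|z-u_\sigma|^2-\tfrac12(|u|^2-|u_\sigma|^2).
$$
The correlations along the path $1,\dots,p$ are positive, so $|u_\sigma|<|u|$ unless $\sigma$ is constant. This proves the claim.

The Hessian of $-\Psi$ at $\pm u$ is
\begin{equation}\label{H}
H=\mathrm{Id}+\sum_{k\le p}\frac{\lambda_k}{x_k}v_kv_k^T.
\end{equation}
Put $Y_j=\langle v_j,H^{-1/2}Z\rangle$. Since $H\succeq\mathrm{Id}$ and $\langle v_1,v_n\rangle\ne0$, we have $s^2:=E[Y_n^2]<1$.

\noindent{\it Step 2.}\ \ Fix $m_j\ge r$ for $j>p$, and let $m_k=\lceil N\lambda_kx_k/2\rceil$ for $k\le p$. Let $\nu_N$ be the probability measure with density proportional to $\prod_{j\notin I}\langle v_j,z\rangle^{2m_j}e^{-|z|^2/2}$. In the variable $x=z/\sqrt N$, this density is proportional to $h_N(x)e^{N\Psi(x)}$. The functions $h_N$ are even and bounded by a fixed polynomial. Near $\pm u$ they are equicontinuous and bounded away from zero.

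The even polynomial $P(z)=\prod_{j\in I}\langle v_j,z\rangle^{2m_j}$ satisfies $P(\sqrt Nu+\xi)=P(\xi)$. Hence Laplace's method, with $z=\pm(\sqrt Nu+\xi)$, gives
\begin{equation}\label{lim}
\lim_{N\to\infty}\frac{E\big[\prod_{j=1}^nX_j^{2m_j}\big]}{E\big[\prod_{j\notin I}X_j^{2m_j}\big]}
=\lim_{N\to\infty}\int P\,d\nu_N=E\left[\prod_{j\in I}Y_j^{2m_j}\right].
\end{equation}

\noindent{\it Step 3.}\ \ Keep $m_j$ fixed for $j\in I\setminus\{n\}$, and write $m=m_n$. The conditional expectation of $\prod_{j\in I\setminus\{n\}}Y_j^{2m_j}$ given $Y_n$ is an even polynomial in $Y_n$, and likewise for $X$. So there are nonzero polynomials $P_1,P_2$ such that
$$
\frac{E\big[\prod_{j\in I}Y_j^{2m_j}\big]}{E\big[\prod_{j\in I}X_j^{2m_j}\big]}=\frac{s^{2m}(2m-1)!!\,P_1(m)}{(2m-1)!!\,P_2(m)}.
$$
This tends to $0$ as $m\to\infty$. Choosing first $m$ and then $N$ large proves the theorem.\epf

\begin{cor}
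For a centered Gaussian random vector, the following claims are equivalent.

\noindent Claim I:\ \ Its covariance matrix is balanced.

\noindent Claim II:\ \ Inequality (\ref{block}) holds for all positive even integer exponents.

\noindent Claim III:\ \ Inequality (\ref{block}) holds for all sufficiently large real exponents.
\end{cor}

\pf Claim I implies Claim II by \cite[Lemma 2.3]{RS}, and Claim III by Theorem \ref{main}. Both converses follow from Theorem \ref{nec}.\epf

\section{Improved Cauchy--Schwarz inequality and the constant $\frac12$}

In \cite[Section 4]{RS}, the GPI with exponents $(2,2m_2,2m_3)$ was related to an improvement of the Cauchy--Schwarz inequality for bivariate Gaussian moments. We follow that route for the block inequality. Our remainder term involves the joint moment in place of the product of the marginal moments.

\begin{thm}\label{half}
Let $m_2,m_3\in\mathbb N$.

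\noindent (i) Let $(U,V)$ be a centered Gaussian random vector with unit variances and correlation $\rho\in(-1,1)$, and put $W=U^{2m_2}V^{2m_3}$. Then
$$
(E[UVW])^2+(m_2+m_3+1)(1-\rho^2)(E[W])^2<E[U^2W]E[V^2W].
$$

\noindent (ii) For every centered Gaussian random vector $(X_1,X_2,X_3)$,
$$
E[X_1^2X_2^{2m_2}X_3^{2m_3}]>\tfrac12E[X_1^2]E[X_2^{2m_2}X_3^{2m_3}].
$$
No constant larger than $\frac12$ is valid for all $m_2,m_3$ and all such vectors.
\end{thm}

\pf We may assume that $0\le\rho<1$. Put $b=2m_2$, $c=2m_3$, $N=b+c$, $F(\rho)=E[W]$ and $q=(1-\rho^2)F'/F$. The function $F$ is a constant multiple of ${}_2F_1(-m_2,-m_3;\frac12;\rho^2)$ (cf. \cite[(2.1)]{RS2}). So the hypergeometric equation gives
\begin{equation}\label{ode}
(1-\rho^2)F''+(N-1)\rho F'=bcF.
\end{equation}
Let $\Sigma$ be the covariance matrix of $\xi=(U,V)^T$, and put $R=E[\nabla^2W]/F$. By Gaussian integration by parts and Plackett's identity,
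$$
\frac{E[\xi\xi^TW]}F=\Sigma+\Sigma R\Sigma,\qquad R_{12}=\frac{F'}F,\qquad R_{11}+\rho R_{12}=b,\qquad R_{22}+\rho R_{12}=c.
$$
Hence $\operatorname{tr}(\Sigma R)=N$ and
$$
D:=\det(\Sigma R)=bc(1-\rho^2)-N\rho q-q^2.
$$
Equation (\ref{ode}) becomes $(1-\rho^2)q'=D-\rho q$. Therefore
\begin{align*}
(1-\rho^2)D'&=-2\rho(D+N\rho q+q^2)-N(1-\rho^2)q-(N\rho+2q)(D-\rho q)\\
&=-(N+2)\rho D-(N+2D)q.
\end{align*}
We have $D(0)=bc>0$. If $D$ first reached $-N/2$ at some $\rho\in(0,1)$, this equation would give $D'>0$ there, which is impossible. Thus $D>-N/2$ on $[0,1)$. Since
$$
\det(\Sigma+\Sigma R\Sigma)=(1-\rho^2)(1+N+D),
$$
assertion (i) follows.

The symmetric matrix $\Sigma^{1/2}R\Sigma^{1/2}+\frac12\mathrm{Id}$ has trace $N+1>0$ and determinant $D+\frac N2+\frac14>0$. Hence $\Sigma+\Sigma R\Sigma\succ\frac12\Sigma$. This proves the inequality in (ii) when $X_2,X_3$ are not proportional and $X_1$ is a linear combination of them. A general $X_1$ is the sum of such a combination and a variable independent of $(X_2,X_3)$. The cross term has zero expectation, and the independent part splits off with constant $1$. If $X_2,X_3$ are proportional, the inequality follows from the two-dimensional case of (\ref{GPI}).

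For optimality, let $X_2,X_3$ have unit variances and correlation $\rho\in(0,1)$, and take $X_1=(X_2-X_3)/\sqrt{2-2\rho}$. Apply Steps 1 and 2 in the proof of Theorem \ref{nec} to the path $2,3$, with $I=\{1\}$ and $m_1=1$. The matrix (\ref{H}) is
$$
H=\mathrm{Id}+\frac{v_2v_2^T+v_3v_3^T}{1+\rho},
$$
and $Hv_1=\frac2{1+\rho}v_1$. By (\ref{lim}), the ratio $E[X_1^2X_2^{2m}X_3^{2m}]/E[X_2^{2m}X_3^{2m}]$ tends to $(1+\rho)/2$ as $m\to\infty$. Letting $\rho\downarrow0$ completes the proof.\epf

\end{document}
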